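\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\renewcommand\leq{\leqslant}
\renewcommand\geq{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\fd}{fd}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\xc}{xc}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\J}{\mathcal{J}}
\numberwithin{equation}{section}

\begin{document}
\title{A subexponential dichotomy for sparse polynomial programming with multiple choice constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiple choice polynomial programming (MCPP) with explicitly listed monomials, where neither the degree nor the number of choices is bounded. With nonnegative coefficients this is Max-CSP of unbounded arity. We determine the hypergraph classes on which the nonnegative problem has linear extended formulations of size $2^{\sigma^{o(1)}}$, where $\sigma$ is the instance size. They are exactly the classes on which a new parameter, the fixing depth, is subpolynomial in the size of the hypergraph. On these classes MCPP is solved within the same bound, and negative coefficients are allowed if all coefficients are polynomially bounded integers. Every other class carries instances that need formulations of size $2^{\sigma^{\delta}}$ for some $\delta>0$. This polyhedral dichotomy is unconditional. Under a weak nonuniform form of the exponential time hypothesis, the same boundary holds for arbitrary algorithms.
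\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $V$ be a partition of $[n]$ into nonempty \emph{blocks}, whose elements are called \emph{labels}. Following Shao and Wu \cite{SW}, we refer to
\begin{subequations}
\label{eq:MCPP}
\begin{align}
\max_{x\in\{0,1\}^n}\quad & \sum_{J\in\J}a_J\prod_{i\in J}x_i,\\
\text{s.t.}\quad & \sum_{i\in v}x_i=1,\ \forall\, v\in V,
\end{align}
\end{subequations}
as \emph{multiple choice polynomial programming} (MCPP). Each \emph{monomial} $J\in\J$ is a nonempty set with at most one label from each block, and $\J$ contains all singletons. A hypergraph $H(V,E)$ \emph{carries} $\J$ if the blocks met by each nonlinear monomial form a hyperedge. We regard $H$ as an abstract hypergraph, so the sizes of the blocks belong to the instance. Put
\[
N=|V|+|E|,\qquad \sigma=|\J|+|E|\geq N .
\]

Shao and Wu enlarge $\J$ by all monomials on each hyperedge and describe the resulting polytope when $H$ is $\alpha$-acyclic. The enlargement is exponential in the rank of $H$. Without it, $\alpha$-acyclicity does not help, since adding the hyperedge $V$ makes any hypergraph $\alpha$-acyclic. This leaves the following question about Problem~\eqref{eq:MCPP} as originally posed.
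\begin{quote}
\emph{Which hypergraphs make sparse MCPP easy, whatever the blocks and the monomials are?}
\end{quote}
We attach two polytopes to $\J$. With $w_i=w_{\{i\}}$, let
\begin{align}
\MC(\J)&=\conv\Big\{w\in\{0,1\}^{\J}\,\Big|\,\sum_{i\in v}w_i=1,\ \forall\, v;\ \ w_J=\prod_{i\in J}w_i,\ \forall\, J\Big\},\\
\MC^{\downarrow}(\J)&=\conv\Big\{w\in\{0,1\}^{\J}\,\Big|\,\sum_{i\in v}w_i=1,\ \forall\, v;\ \ w_J\leq\prod_{i\in J}w_i,\ \forall\, J\Big\}.
\end{align}
An instance is \emph{nonnegative} if $a_J\geq0$ whenever $|J|>1$. For such an instance, maximizing $a\cdot w$ over $\MC^\downarrow(\J)$ solves Problem~\eqref{eq:MCPP}. Nonnegative MCPP is the problem Max-CSP in positive representation, for which Carbonnel, Romero and \v{Z}ivn\'y \cite{CRZ} raise the problem of characterizing the tractable hypergraph classes. We obtain a characterization at the subexponential scale.

\subsection{Contributions of this work}

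The \emph{nodes} of $H$ are the elements of $V\cup E$. A set of nodes is \emph{connected} if it is nonempty and induces a connected subgraph of the incidence graph. Put $\bar v=\{v\}$ for a vertex $v$, and let $\bar e$ consist of the hyperedge $e$ and all its vertices.

\begin{definition}
The \emph{fixing depth} of a set $W$ of nodes is given by $\fd(\varnothing)=0$ and
\begin{equation}
\label{eq:fd}
\fd(W)=1+\max_{\substack{W'\subseteq W\\ W'\text{ connected}}}\ \min_{z\in W'}\ \fd(W'\setminus\bar z),\qquad W\neq\varnothing.
\end{equation}
We write $\fd(H)=\fd(V\cup E)$.
\end{definition}

The minimum reflects that selecting one monomial fixes a whole hyperedge. The maximum reflects that a solution may select no monomial on many hyperedges. Our first result turns this into a formulation and an algorithm, neither of which needs a decomposition as input. We denote by $\xc(P)$ the least number of inequalities in a linear extended formulation of $P$.

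\begin{theorem}[Upper Bound]
\label{thm:upper}
Suppose $H$ carries $\J$, and let $r=\fd(H)$.
\begin{enumerate}[label=(\alph*)]
\item An extended formulation of $\MC^\downarrow(\J)$ of size $\sigma^{O(r)}$ can be constructed in time $\sigma^{O(r)}$. Nonnegative instances are solved with $\sigma^{O(r)}$ arithmetic operations.
\item For integer coefficients of any sign, an optimal solution and the number of feasible points of each objective value can be computed in time $\sigma^{O(r)}(1+\|a\|_1)^{O(1)}$.
\end{enumerate}
\end{theorem}

The main result is a converse that holds for every single hypergraph. Let
\[
\mathrm{QP}_h=\conv\{(y_iy_j)_{i\leq j}\mid y\in\{0,1\}^h\}
\]
be the Boolean quadric polytope.

\begin{theorem}[Lower Bound]
\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $H$ be any hypergraph with $N\geq2$, and put
\[
h=\Big\lfloor 2^{\,c\,(\log\fd(H))^2/\log N}\Big\rfloor .
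\]
Then $H$ carries a family $\J$ with $\sigma\leq N^C$ such that a common face of $\MC(\J)$ and $\MC^\downarrow(\J)$ projects linearly onto $\mathrm{QP}_h$. Both polytopes therefore have extension complexity at least $(3/2)^h$.
\end{theorem}

In particular, $\fd(H)\geq N^\varepsilon$ gives $h\geq\lfloor N^{c\varepsilon^2}\rfloor$. For the algorithmic consequence we use a weak nonuniform form of the exponential time hypothesis:
\begin{quote}
(H) For some $\delta_0>0$ and all large $h$, MAX-CUT on graphs with $h$ vertices has no Boolean circuits of size $2^{h^{\delta_0}}$.
\end{quote}

\begin{corollary}[Dichotomy]
\label{cor:dichotomy}
Let $\mathcal H$ be any class of hypergraphs, and consider the instances carried by its members.
\begin{enumerate}[label=(\roman*)]
\item If $\fd(H)\leq N^{o(1)}$ on $\mathcal H$, then $\xc(\MC^\downarrow(\J))\leq2^{\sigma^{o(1)}}$. Nonnegative instances, and instances with polynomially bounded integer coefficients, are solved with $2^{\sigma^{o(1)}}$ arithmetic operations.
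\item Otherwise there are $\delta>0$ and families of unbounded size $\sigma$ for which both polytopes have extension complexity at least $2^{\sigma^\delta}$. Under (H), no algorithm runs in time $2^{\sigma^{o(1)}}$, even on nonnegative instances with polynomially bounded integer coefficients.
\end{enumerate}
\end{corollary}

No closure property of $\mathcal H$ is required. The corollary has three limitations. It does not identify the polynomial-time classes. The formulation in (i) is for $\MC^\downarrow(\J)$ and not for $\MC(\J)$. The hard instances use blocks of size polynomial in $N$, so (ii) is not a statement about binary variables.

The proof of Theorem~\ref{thm:lower} rests on Theorem~\ref{thm:structure}, which shows that large fixing depth forces one of two explicit obstructions.

\subsection{Related works}

For bounded rank, treewidth governs the complexity of constraint satisfaction \cite{Grohe,Marx10} and the extension complexity of the associated polytopes \cite{AFHMS}. Del Pia and Khajavirad \cite{DK24} extended such lower bounds to pseudo-Boolean polytopes, with the rank restricted in terms of the treewidth. For unbounded rank, Marx \cite{Marx13} showed that submodular width characterizes fixed-parameter tractability of the decision problem under the exponential time hypothesis. This does not transfer to optimization, which is hard on $\alpha$-acyclic hypergraphs \cite{DD}.

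Known sufficient conditions for optimization or satisfiability include $\beta$-acyclicity \cite{BCM,DD,DK23}, bounded MIM-width \cite{STV}, bounded point-width \cite{CRZ} and bounded nest-set width \cite{Lanzinger}. They give polynomial time, in some cases with a decomposition supplied, and Theorem~\ref{thm:upper} does not improve those running times. To our knowledge, no matching necessary condition for Max-CSP of unbounded arity was known.

Several ideas below come from earlier work. Decomposing only the hyperedges that a solution satisfies is the idea behind point-width \cite{CRZ}. Branching in which only one kind of answer is charged is familiar from algorithms for independent sets \cite{GL}. Our first obstruction is a version of Marx's embeddings, and it is found by sampling flows in the manner of \cite{Marx10,Marx13}. Lemma~\ref{lem:partial} is due to Alon, Hanneke, Holzman and Moran \cite{AHHM}. Lemma~\ref{lem:weights} uses the standard multiplicative weights potential. The layering in Lemma~\ref{lem:cut} is in the spirit of work on subpolynomial bounds for tree-independence number; see \cite{CCEL}. For independent sets it was recently found that separators dominated by few vertices do not ensure tractability \cite{BC,CMPR}. Our second obstruction handles the corresponding difficulty for hypergraphs.

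\subsection{Organization and convention}

Section~\ref{sec:basic} collects basic properties of the fixing depth. Section~\ref{sec:obstructions} introduces the two obstructions, and Section~\ref{sec:structure} bounds the fixing depth in their absence. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the main theorems, and Section~\ref{sec:con} lists open questions. We use the following conventions.
\begin{itemize}
\item Hyperedges have at least two vertices, and $N\geq2$. Logarithms are binary, $\ell=\lceil\log N\rceil$, and all implied constants are absolute.
\item Two sets of nodes \emph{touch} if they intersect or are adjacent in the incidence graph. Otherwise they are \emph{anticomplete}.
\item The \emph{shadow} of a set $P$ of nodes is $M(P)=\{z\mid\bar z\cap P\neq\varnothing\}$. It consists of $P$ and the hyperedges that contain a vertex of $P$. If $P$ and $P'$ are anticomplete, every node of $M(P)\cap M(P')$ is a hyperedge containing a vertex of each.
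\item We write $W-z$ for $W\setminus\{z\}$.
\end{itemize}

\section{Basic properties}
\label{sec:basic}

\subsection{Monotonicity and computation}

\begin{proposition}
\label{prop:basic}
Let $W$ be a nonempty set of nodes.
\begin{enumerate}[label=(\alph*)]
\item The function $\fd$ is monotone under inclusion, and $\fd(W)$ is the maximum of $\fd$ over the components of $W$.
\item Some connected $W'\subseteq W$ satisfies $\fd(W'\setminus\bar z)\geq\fd(W)-1$ for all $z\in W'$.
\item $\fd(W-z)\geq\fd(W)-1$ for every node $z$.
\item Whether $\fd(W)\leq r$ can be decided in time $N^{O(r+1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Parts (a) and (b) follow directly from Eq.~\eqref{eq:fd}. The set $W'$ in (b) has $\fd(W')=\fd(W)$. If $z\notin W'$ then $W-z\supseteq W'$, and otherwise $W-z\supseteq W'\setminus\bar z$. This gives (c).

For (d), we may assume that $W$ is connected and $r\geq1$. Search recursively for $z\in W$ with $\fd(W\setminus\bar z)\leq r-1$. If there is none, then $\fd(W)>r$. If there is one, then by (a) the same $z$ serves for every connected subset containing it. Hence $\fd(W)\leq r$ if and only if $\fd(W-z)\leq r$, and we continue with the components of $W-z$. In total, at most $N^2$ tests with parameter $r-1$ are made.
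\end{proof}

\subsection{Connections with treedepth and acyclicity}

\begin{proposition}
If $H$ has rank $\rho$ and its incidence graph has treedepth $\td$, then $\td/(\rho+1)\leq\fd(H)\leq\td$. If $H$ is $\beta$-acyclic, then $\fd(H)\leq1+\log N$.
\end{proposition}

\begin{proof}
The treedepth of a connected graph is one plus the least treedepth left after deleting a node. Since $z\in\bar z$ and $|\bar z|\leq\rho+1$, the first claim follows by induction.

Let $H$ be $\beta$-acyclic, and let $W$ be connected with $|W|>1$. The hyperedges in $W$ have a join tree \cite{Fagin}. Assign each vertex of $W$ to a hyperedge in $W$ containing it, and each hyperedge to itself. Let $e$ be a centroid of the tree for the resulting weights. Every component of $W\setminus\bar e$ is assigned to a single branch at $e$, so it has at most $|W|/2$ nodes. Induction gives the second claim.
\end{proof}

\begin{example}
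On the vertex set $[k]^2$, take as hyperedges the $k$ columns and all pairs of consecutive vertices in a row. The incidence graph has a $K_{k,k}$ minor, so its treewidth is at least $k$. Nevertheless $\fd(H)=O(\log k)$. In a connected set containing columns we choose the median one, and a connected set without columns is a path.
\end{example}

\section{Two obstructions}
\label{sec:obstructions}

The first obstruction passes information along fixed routes.

\begin{definition}
A \emph{light clique} of order $h$ is a list of pairwise touching connected sets $B_1,\dots,B_h$ such that each node of $\bigcup_iB_i$ lies in at most $4(\ell+2)$ of the shadows $M(B_i)$.
\end{definition}

If $h\leq4(\ell+2)$, then $h$ copies of a single vertex form a light clique.

In the second obstruction, the routes depend on the information being sent. Let $\Gamma_h$ be the edge set of the grid graph on $[h]^2$.

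\begin{definition}
A \emph{switchboard} of order $h\geq2$ consists of vertices $s_u$ for $u\in[h]^2$, and distinct hyperedges $e_{\gamma,0},e_{\gamma,1}$ for $\gamma\in\Gamma_h$, called \emph{switches}. For every $\beta:\Gamma_h\to\{0,1\}$, there must be pairwise anticomplete connected sets $P_u\ni s_u$ such that, for all $\gamma\in\Gamma_h$,
\begin{itemize}
\item $e_{\gamma,\beta(\gamma)}$ lies in no shadow $M(P_u)$;
\item $e_{\gamma,1-\beta(\gamma)}$ contains a vertex of $P_u$ for both ends $u$ of $\gamma$.
\end{itemize}
\end{definition}

\begin{proposition}
\label{prop:encode}
Suppose $H$ has a light clique or a switchboard of order $h$. Then $H$ carries a family $\J$ with $\sigma\leq N^{O(1)}$, and there are $a\in\mathbb Z^\J$ and a linear map $\pi=(\pi_{ij})_{1\leq i\leq j\leq h}$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\|a\|_\infty=O(1)$, and $a_J>0$ whenever $|J|>1$;
\item each $\pi_{ij}$ is a sum of distinct coordinates belonging to one vertex or to one hyperedge;
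\item $\pi$ maps the $0$-$1$ maximizers of $a\cdot w$ over $\MC(\J)$ onto $\{(y_iy_j)_{i\leq j}\mid y\in\{0,1\}^h\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Case 1: a light clique.} We may assume that each $B_i$ contains a vertex. Indeed, a set $B_i$ without vertices is a single hyperedge lying in all $h$ shadows. Then $h\leq4(\ell+2)$, and we use copies of one vertex instead.

Let $B=\bigcup_iB_i$ and $I(z)=\{i\mid z\in M(B_i)\}$. Give the vertex $v$ the label set $\{0,1\}^{I(v)}$, which is a singleton if $v\notin B$. For each hyperedge $g\in B$ and each $y\in\{0,1\}^{I(g)}$, introduce with coefficient $1$ the monomial that gives every $v\in g$ the label $y|_{I(v)}$. These monomials are distinct, because $g$ contains a vertex of $B_i$ for every $i\in I(g)$. Linear coefficients are zero. By lightness, $\sigma\leq N^{O(1)}$.

Every $y\in\{0,1\}^h$ induces a labeling that collects one monomial on each hyperedge of $B$, which is the maximum possible. Conversely, in such a labeling all vertices of the connected set $B_i$ agree on coordinate $i$, so it is induced by some $y$. Since $B_i$ and $B_j$ touch, some $z\in B$ has $i,j\in I(z)$. Let $\pi_{ij}$ be the sum of the labels or monomials at $z$ with $y_i=y_j=1$.

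\textit{Case 2: a switchboard.} A \emph{ticket} at a vertex $v$ is a triple $(\eta,k,g)$. Here $\eta$ is a switch, $0\leq k\leq N$, and $g$ is a hyperedge containing $v$, with $g=\eta$ if $k=0$. We call it a ticket \emph{for} $\eta$. A label of a vertex other than the $s_u$ is a set of at most four tickets, and the vertex is \emph{blank} if this set is empty.

A label of $s_u$, where $u=(i,j)$, consists of such a set together with a state $\xi_u\in\{0,1\}^2$. The two entries of the state must be equal if $i=j$. For a grid edge $\gamma$ at $u$, let $\xi_u(\gamma)$ be the first entry if $\gamma$ lies in row $i$, and the second if it lies in column $j$. We require the set to contain a ticket for $e_{\gamma,1-\xi_u(\gamma)}$ for each such $\gamma$. Thus $s_u$ is never blank.

A ticket $(\eta,k,g)$ with $k>0$ is \emph{honored} if $g$ has at most eight nonblank vertices and one of them holds a ticket of the form $(\eta,k-1,g')$. Consider the objective
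\begin{equation}
\label{eq:tickets}
f=\#\{\text{switches with all vertices blank}\}-2\,\#\{\text{unhonored tickets with }k>0\}.
\end{equation}
Charge $2$ for each ticket with $k>0$ through the linear terms. The refund for an honored ticket $(\eta,k,g)$ depends only on the labeling of $g$. It is paid only when $g$ has at most eight nonblank vertices, and the same holds for the reward of a switch. There are $N^{O(1)}$ such labelings of each hyperedge. Taking those with positive payment as the nonlinear monomials, we obtain $\sigma\leq N^{O(1)}$ and (a).

Write $f=\sum_\gamma f_\gamma$, where $f_\gamma$ collects the terms of Eq.~\eqref{eq:tickets} concerning the two switches of $\gamma$. If a ticket for one of them is unhonored, then $f_\gamma\leq0$. Otherwise, for each end $u$ of $\gamma$, following tickets from $s_u$ down to $k=0$ reaches a nonblank vertex of $e_{\gamma,1-\xi_u(\gamma)}$. Hence $f_\gamma\leq1$, and equality forces the two ends to have the same value $\xi_u(\gamma)$. It follows that $f\leq|\Gamma_h|$, and that equality forces $\xi_{(i,j)}=(y_i,y_j)$ for some $y\in\{0,1\}^h$.

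Conversely, fix $y$, give the $s_u$ these states, and let $\beta(\gamma)$ be the common value on $\gamma$. Take the sets $P_u$ provided for $\beta$. For each $\gamma$ at $u$, choose a shortest path
\[
s_u=v_k,\ g_k,\ v_{k-1},\ \dots,\ g_1,\ v_0
\]
within $P_u$ to a vertex of $\eta=e_{\gamma,1-\beta(\gamma)}$. Give $v_l$ the ticket $(\eta,l,g_l)$, where $g_0=\eta$. Every vertex receives at most four tickets. A hyperedge in $P_u$ contains no vertex of any other $P_{u'}$, and it contains at most two vertices of each shortest path in $P_u$. So all tickets with $k>0$ are honored. All vertices of each $e_{\gamma,\beta(\gamma)}$ are blank, and therefore $f=|\Gamma_h|$.

It remains to let $\pi_{ij}$ be the sum of the labels of $s_{(i,j)}$ with state $(1,1)$.
\end{proof}

\section{Decomposability in the absence of obstructions}
\label{sec:structure}

\begin{theorem}
\label{thm:structure}
There is an absolute constant $C_0$ such that, if $H$ has neither a light clique nor a switchboard of order $h\geq2$, then
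\[
\fd(H)\leq2^{\,C_0\sqrt{\log N\,\log h}}.
\]
\end{theorem}

Throughout this section $H$ satisfies this hypothesis. In particular, $h>4(\ell+2)\geq12$. We say that $W^*$ is obtained from $W$ \emph{at loss $k$} if $W^*\subseteq W$ and $\fd(W^*)\geq\fd(W)-k$. Losses add up, and our aim is to break $W$ into smaller components at small loss.

The absence of light cliques provides fractional separators. The absence of switchboards lets us combine many of them into one measure for which few anticomplete sets are heavy. The level sets of the resulting distance then confine a separation problem to a much smaller set of nodes.

\subsection{Fractional separators}

By the theorem of Kostochka and Thomason \cite{Kostochka,Thomason}, there is an absolute constant $c_0$ such that every graph of average degree at least $c_0h\sqrt{\log h}$ has a $K_h$ minor. Put $D=\lceil c_0h^2\rceil+1$. We also use that, among independent events with probabilities summing to at most $\lambda$, at least $k$ occur with probability at most $\lambda^k/k!$. Note that $(\ell+2)!\geq2N$.

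\begin{lemma}
\label{lem:fractional}
Let $\mathcal T$ be a nonempty family of connected subsets of $W$, at most $p$ of which are pairwise anticomplete. Then some probability measure $\mu$ on $W$ satisfies $\mu(M(P))\geq1/(Dp)$ for all $P\in\mathcal T$.
\end{lemma}

\begin{proof}
Otherwise the minimax theorem gives a random $P\in\mathcal T$ with $\Pr[z\in M(P)]<1/(Dp)$ for all $z\in W$. Take $Dp$ independent samples. With probability at least $1/2$, every $z\in W$ lies in fewer than $\ell+2$ of their shadows. Fix such an outcome, and join two samples when they touch. This graph has independence number at most $p$. By Tur\'an's theorem its average degree is at least $D-1$, so it has a $K_h$ minor. The unions of the samples in the branch sets form a light clique of order $h$, a contradiction.
\end{proof}

For a measure $\mu$ and a set $W'$, let $d_{\mu,W'}(z,z')$ be the least value of $\mu(M(P))$ over the connected sets $P\subseteq W'$ containing $z$ and $z'$. It is $\infty$ if there is no such set.

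\begin{lemma}
\label{lem:spread}
Let $\varnothing\neq W'\subseteq W$ and $\theta=h^{-2}$. Some probability measure $\mu$ on $W'$ satisfies
\[
\mathbb E\,\min\{d_{\mu,W'}(z,z'),\theta\}\geq\theta/8,
\]
where $z,z'$ are independent and uniform in $W$.
\end{lemma}

\begin{proof}
Suppose not, and consider the following zero-sum game. One player picks $b\in W'$. For every pair $(z,z')$, the other player picks a connected set $P_{zz'}\subseteq W'$ containing both nodes, or declares failure. The second player pays the average over all pairs of the indicator of $b\in M(P_{zz'})$, where a failure counts as $\theta$. By the minimax theorem there is a random choice of sets such that, for a uniform pair, failure has probability less than $1/8$ and
\[
\Pr[b\in M(P_{zz'})]<\theta/8\qquad\text{for all }b\in W'.
\]

Let $A$ consist of those $z$ whose failure probability, over a uniform $z'$, is at most $1/4$. Then $|A|\geq|W|/2$. Given $z_1,z_2\in A$, draw a uniform $z'$ and then, independently, $P_{z_1z'}$ and $P_{z_2z'}$. Condition on both succeeding, which has probability at least $1/2$. Their union is a connected set containing $z_1$ and $z_2$, which we call a connector. If $z_1,z_2$ are uniform in $A$, a given $b\in W'$ lies in its shadow with probability at most $2\cdot2\cdot2\cdot\theta/8=\theta$. The three factors account for the two sets, the conditioning and the restriction to $A$.

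Choose independent uniform nodes $z_u\in A$ for $u\in[h]^2$, and draw a connector for each grid edge. The grid edges split into four matchings, each of size at most $h^2/2$, and within a matching the connectors are independent. Since $4N\cdot2^{-(\ell+2)}/(\ell+2)!<1$, there is an outcome in which every $b\in W'$ lies in the shadows of fewer than $4(\ell+2)$ connectors. Let $B_i$ be the union of the connectors in row $i$ and column $i$. It is connected, and $z_{(i,j)}\in B_i\cap B_j$. Each connector is used for only one $i$, so these sets form a light clique of order $h$, a contradiction.
\end{proof}

\subsection{Few anticomplete sets are heavy}

A class of functions $\Omega\to\{0,1,*\}$ \emph{shatters} a subset of $\Omega$ if it realizes every $0$-$1$ pattern on that subset. A \emph{completion} of such a function replaces each $*$ by $0$ or $1$. We include the short proof of the next lemma.

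\begin{lemma}[\cite{AHHM}]
\label{lem:partial}
If a class $\mathcal C$ shatters no set of size greater than $d$, then some set of at most $2^{d\log^2(|\Omega|+1)}$ functions contains a completion of every member of $\mathcal C$.
\end{lemma}

\begin{proof}
For $\mathcal C'\subseteq\mathcal C$, let $s(\mathcal C')$ count the sets that it shatters. Let $\mathcal C'_{\omega,b}$ consist of its members with value $b$ at $\omega$. A set shattered by $\mathcal C'_{\omega,0}$ or by $\mathcal C'_{\omega,1}$ avoids $\omega$. If both shatter it, then $\mathcal C'$ also shatters its union with $\{\omega\}$. Hence $s(\mathcal C')\geq s(\mathcal C'_{\omega,0})+s(\mathcal C'_{\omega,1})$.

To complete $\chi\in\mathcal C$, start with $\mathcal C'=\mathcal C$ and scan $\Omega$ in a fixed order. At $\omega$, let $b\in\{0,1\}$ maximize $s(\mathcal C'_{\omega,b})$, taking $b=0$ in a tie. If $\chi(\omega)=1-b$, output $1-b$ and replace $\mathcal C'$ by $\mathcal C'_{\omega,1-b}$. Otherwise output $b$. Each replacement at least halves $s(\mathcal C')$, which starts at most at $(|\Omega|+1)^d$ and stays positive because $\chi\in\mathcal C'$. So there are at most $d\log(|\Omega|+1)$ replacements, and their positions determine the output.
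\end{proof}

\begin{lemma}
\label{lem:containers}
For every $m\geq h^2$ there is a family $\mathcal S$ of at most $2^{h^9m^2}$ sets of nodes with the following properties. It contains $M(\{z\})$ for every node $z$. Moreover, let $P_1,\dots,P_m$ be pairwise anticomplete connected sets, each containing a vertex. Then some $S\in\mathcal S$ is contained in $\bigcup_uM(P_u)$ and contains every node that lies in at least $h^2$ of these shadows.
\end{lemma}

\begin{proof}
We may assume $m\leq N$. Fix distinct vertices $s_1,\dots,s_m$, and let $\Omega$ be the set of pairs $(e,U)$ with $e\in E$, $U\subseteq[m]$ and $|U|=h^2$. Every list of pairwise anticomplete connected sets $P_u\ni s_u$ defines a function
\[
\chi(e,U)=\begin{cases}
1,& e\text{ contains a vertex of }P_u\text{ for all }u\in U,\\
0,& e\notin\bigcup_{u\in[m]}M(P_u),\\
*,&\text{otherwise.}
\end{cases}
\]
We claim that these functions shatter no set of size greater than $2h^2m^2$.

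Suppose $\Omega'$ is such a set. Its points have distinct hyperedges, since no function takes the values $1$ and $0$ at two points with the same hyperedge. Call a pair of indices \emph{rare} if it is contained in $U$ for fewer than $4h^2$ points $(e,U)\in\Omega'$. At most $4h^2\binom m2<|\Omega'|$ points contain a rare pair, so some point $(e_0,U_0)$ contains none. Identify $U_0$ with $[h]^2$. Since $2|\Gamma_h|<4h^2$, we can greedily choose distinct points $(e_{\gamma,b},U_{\gamma,b})\in\Omega'$ with $\gamma\subseteq U_{\gamma,b}$, for all $\gamma\in\Gamma_h$ and $b\in\{0,1\}$. Given $\beta$, some list realizes the value $0$ at the points indexed by $(\gamma,\beta(\gamma))$ and the value $1$ at the other chosen points. Its members indexed by $U_0$ are as required for a switchboard of order $h$. This contradiction proves the claim.

Apply Lemma~\ref{lem:partial}, noting that $\log(|\Omega|+1)\leq2h^2\ell$. For each resulting completion $\hat\chi$, put into $\mathcal S$ the set
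\[
S=\{e\mid\hat\chi(e,U)=1\text{ for some }U\}.
\]
If $\hat\chi$ completes the function of a list, then $S$ has both required properties for that list. Do this for all choices of $s_1,\dots,s_m$, and add the $N$ sets $M(\{z\})$. Then
\[
|\mathcal S|\leq N^m\,2^{8h^6m^2\ell^2}+N\leq2^{h^9m^2},
\]
because $\ell<h$ and $h>12$.
\end{proof}

\begin{lemma}
\label{lem:weights}
Let $t$ be a positive integer, let $T=h^{13}t^3$, and suppose $\fd(W)>T$. For each nonempty $W'\subseteq W$, fix a probability measure $\mu_{W'}$ on $W'$. Then there are sets $W\supseteq W_1\supseteq\dots\supseteq W_T\supseteq W^*$, with $W^*$ obtained from $W$ at loss $T$, such that the weight
\begin{equation}
\label{eq:weight}
\|P\|=\frac tT\sum_{i=1}^T\mu_{W_i}(M(P))
\end{equation}
has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\|\{z\}\|\leq1$ for every $z\in W^*$.
\item Every family of pairwise anticomplete connected subsets of $W^*$, each of weight greater than $2$, has fewer than $h^2t$ members.
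\end{enumerate}
\end{lemma}

\begin{proof}
Take $\mathcal S$ from Lemma~\ref{lem:containers} with $m=h^2t$. Then $\ln|\mathcal S|\leq h^{13}t^2=T/t$.

Starting from $W$, perform $T$ rounds. In round $i$, pass to the subset $W_i$ of the current set given by Proposition~\ref{prop:basic}(b). Choose $z_i\in W_i$ as described below, and continue with $W_i\setminus\bar z_i$. Each round has loss $1$, whichever node is chosen. Let $W^*$ be the final set.

To choose the nodes, consider
\[
\Phi_i=\sum_{\substack{S\in\mathcal S\\ z_1,\dots,z_i\notin S}}\exp\Big(\sum_{j\leq i}\mu_{W_j}(S)\Big).
\]
If $z_i$ is drawn from $\mu_{W_i}$, the term of $S$ is multiplied in expectation by $(1-q)e^q\leq1$, where $q=\mu_{W_i}(S)$. We can therefore choose $z_i$ with $\Phi_i\leq\Phi_{i-1}$, and then $\Phi_T\leq|\mathcal S|$. Thus the measure $\nu=(t/T)\sum_i\mu_{W_i}$, of total mass $t$, satisfies $\nu(S)\leq1$ for every $S\in\mathcal S$ that avoids all $z_i$. No $z_i$ lies in $M(W^*)$, so
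\begin{equation}
\label{eq:small}
\nu(S)\leq1\qquad\text{for all }S\in\mathcal S\text{ with }S\subseteq M(W^*).
\end{equation}

Taking $S=M(\{z\})$ proves (a). Suppose $P_1,\dots,P_m$ violate (b). By (a), each has at least two nodes, so it contains a vertex. Lemma~\ref{lem:containers} and Eq.~\eqref{eq:small} show that the nodes lying in at least $h^2$ of their shadows have mass at most $1$. Consequently
\[
2m<\sum_u\|P_u\|\leq h^2t+m=2m,
\]
a contradiction.
\end{proof}

The weight in Eq.~\eqref{eq:weight} is monotone and subadditive, since $M(P\cup P')=M(P)\cup M(P')$.

\subsection{Separating at small loss}

A \emph{crossing} of $(Z,X,Y)$ is a connected subset of $Z$ that meets both $X$ and $Y$. Put $\kappa=12Dh^2$.

\begin{lemma}
\label{lem:cut}
Let $L\geq2$, $p\geq1$ and $j\geq0$ be integers. Suppose $|Z|\leq L^j$ and at most $p$ crossings of $(Z,X,Y)$ are pairwise anticomplete. Then from any $W$ we can obtain a set containing no crossing, at loss
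\[
F(j,p)=1+j\,h^{13}(L\kappa^jp)^3 .
\]
\end{lemma}

\begin{proof}
We use induction on $j$. If $j=0$, delete $Z$ and apply Proposition~\ref{prop:basic}(c). Let $j\geq1$. We may assume $\fd(W)>F(j,p)$, since otherwise the empty set will do.

If $W'\subseteq W$ contains a crossing, let $\mu_{W'}$ be given by Lemma~\ref{lem:fractional} for the crossings contained in $W'$. Otherwise choose it arbitrarily. Apply Lemma~\ref{lem:weights} with $t=12LDp$. The loss is at most $h^{13}(L\kappa p)^3$. A crossing contained in $W^*$ is contained in every $W_i$, so its weight is at least $t/(Dp)=12L$.

For $z\in Z\cap W^*$, let $\delta(z)$ be the least weight of a connected subset of $Z\cap W^*$ that contains $z$ and meets $X$, or $\infty$ if there is none. Then $\delta\leq1$ on $X$ and $\delta\geq12L$ on $Y$. Moreover, $\delta(z')\leq\delta(z)+1$ for adjacent nodes $z,z'$. For $k=1,\dots,2L$, define subsets of $Z\cap W^*$ by
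\begin{align*}
Z_k&=\{z\mid5k<\delta(z)\leq5k+4\},\\
X_k&=\{z\in Z_k\mid\delta(z)\leq5k+1\},\qquad Y_k=\{z\in Z_k\mid\delta(z)>5k+3\}.
\end{align*}
The layers $Z_k$ are pairwise anticomplete. By subadditivity, every crossing of $(Z_k,X_k,Y_k)$ has weight greater than $2$.

Every crossing of $(Z,X,Y)$ in $W^*$ contains a crossing of each layer. To see this, follow a path in it from $X$ to $Y$. Since $12L>5k+3$, there is a first node with $\delta>5k+3$, and it lies in $Y_k$. The last earlier node with $\delta\leq5k+1$ lies in $X_k$. The subpath between these two nodes lies in $Z_k$.

Fewer than $L$ layers have more than $L^{j-1}$ nodes. Since $h^2t=L\kappa p$, Lemma~\ref{lem:weights}(b) shows that fewer than $L$ layers have more than $\kappa p$ pairwise anticomplete crossings. Some layer has neither defect. Apply the induction hypothesis to this layer and to $W^*$. The resulting set contains no crossing of $(Z,X,Y)$, and the total loss is at most
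\[
h^{13}(L\kappa p)^3+F(j-1,\kappa p)\leq F(j,p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We may assume $h\leq N$, because $\fd(H)\leq N$. Put
\[
\Delta=\sqrt{\log N\log h},\qquad L=\lceil2^\Delta\rceil,\qquad j=\lceil\log N/\log L\rceil,\qquad t=256h^2,\qquad m=h^2t.
\]
Then $\log h\leq\Delta$ and $j\leq1+\sqrt{\log N/\log h}$. Since $\kappa=h^{O(1)}$ and $\ell<h$, the number
\[
F^*=h^{13}t^3+mF(j,m)
\]
is at most $2^{O(\Delta)}$. We claim that from any nonempty $W$ we can obtain, at loss $F^*$, a set whose components have at most $\sqrt{14/15}\,|W|$ nodes each. By Proposition~\ref{prop:basic}(a), applying the claim $O(\log N)$ times proves the theorem.

We may assume $\fd(W)>F^*$. Apply Lemma~\ref{lem:weights} with the measures of Lemma~\ref{lem:spread}. For $z,z'\in W$, let $d(z,z')$ be the least weight of a connected subset of $W^*$ containing both, or $\infty$ if there is none. This function satisfies the triangle inequality, and
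\[
d\geq\frac tT\sum_{i=1}^Td_{\mu_{W_i},W_i}.
\]
Since $t\theta=256$, Lemma~\ref{lem:spread} gives, for independent uniform $z,z'\in W$,
\begin{equation}
\label{eq:average}
\mathbb E\,\min\{d(z,z'),256\}\geq32.
\end{equation}

Choose a maximal family of pairwise anticomplete connected subsets of $W^*$ with weights in $(2,3]$. It has fewer than $m$ members. Pick a node $b_i$ in each member, and put
\[
X_i=\{z\in W^*\mid d(b_i,z)\leq6\},\qquad Y_i=\{z\in W^*\mid d(b_i,z)>8\}.
\]
Suppose $z$ lies in a component of $W^*$ of weight greater than $2$. Growing $\{z\}$ one node at a time produces a connected set with weight in $(2,3]$. By maximality this set touches a member of the family, so $z\in X_i$ for some $i$.

Every crossing of $(W^*,X_i,Y_i)$ has weight greater than $2$, so fewer than $m$ of them are pairwise anticomplete. Apply Lemma~\ref{lem:cut} for each $i$ in turn. The total loss is at most $F^*$.

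Let $A$ be a component of the resulting set. Either $A$ lies in a component of $W^*$ of weight at most $2$, or it meets some $X_i$ and hence avoids $Y_i$. In both cases $d\leq16$ on $A\times A$. With $\alpha=|A|/|W|$, Eq.~\eqref{eq:average} yields
\[
32\leq16\alpha^2+256(1-\alpha^2).
\]
Thus $\alpha^2\leq14/15$, which proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

A \emph{subproblem} is a pair $(W,\phi)$, where $\phi$ assigns labels to some vertices outside $W$. We require that every vertex of a hyperedge in $W$ either lies in $W$ or is labeled by $\phi$. The coordinates of the subproblem are the labels of the vertices in $W$ and the monomials of the hyperedges in $W$. Let $P(W,\phi)$ be the convex hull of the $0$-$1$ vectors $w$ that select one label for each vertex in $W$, and have $w_J=1$ only if every label in $J$ is selected by $w$ or by $\phi$. Then $\MC^\downarrow(\J)=P(V\cup E,\varnothing)$.

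\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Compute $r$ by Proposition~\ref{prop:basic}(d). We process each subproblem with a budget $k\geq\fd(W)$, starting with $k=r$. If $W$ is empty, then $P(W,\phi)$ is a point. If $W$ is disconnected, then $P(W,\phi)$ is the Cartesian product of the polytopes of its components, which keep the budget $k$. If $W$ is connected, we use Proposition~\ref{prop:basic}(d) to find $z\in W$ with $\fd(W\setminus\bar z)\leq k-1$, and distinguish two cases.

\textit{Case 1: $z$ is a vertex $v$.} Then $P(W,\phi)$ is the convex hull of one copy of $P(W-v,\phi\cup\{i\})$ for each label $i$ of $v$. These subproblems receive the budget $k-1$.

\textit{Case 2: $z$ is a hyperedge $e$.} Let $\J(e,\phi)$ be the set of monomials on $e$ that agree with $\phi$. A $0$-$1$ point has $w_J=1$ for at most one monomial on $e$, and such a monomial fixes all vertices of $e$. Hence $P(W,\phi)$ is the convex hull of a copy of $P(W-e,\phi)$ and of one copy of $P(W\setminus\bar e,\phi\cup J)$ for each $J\in\J(e,\phi)$. The first subproblem keeps the budget $k$, and the others receive $k-1$.

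Consider a subproblem together with its descendants of the same budget. Each connected one chooses a different node $z$, so at most $N$ are connected and there are at most $2N+1$ in all. Each connected one creates at most $\sigma$ subproblems of smaller budget. The maximum size $K_k$ of a recursion tree with budget $k$ thus satisfies
\[
K_0=1,\qquad K_k\leq2N+1+N\sigma K_{k-1},
\]
and so $K_r=\sigma^{O(r)}$.

Sizes of formulations add under Cartesian products. By Balas' theorem \cite{Balas}, formulations of sizes $s_i$ for finitely many polytopes give an explicit formulation of size $\sum_i(s_i+1)$ for the convex hull of their union. This yields the formulation in (a). Replacing products by sums and convex hulls by maxima optimizes any linear function over $\MC^\downarrow(\J)$, which completes (a).

For (b), let $f_{W,\phi}$ be the part of the objective that belongs to the nodes of $W$. Put $G(W,\phi)=\sum_x\tau^{f_{W,\phi}(x)}$, where $\tau$ is an indeterminate and $x$ ranges over the labelings of the vertices in $W$. This Laurent polynomial is multiplicative over components. In Cases 1 and 2, respectively,
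\begin{align*}
G(W,\phi)&=\sum_{i\in v}\tau^{a_i}\,G(W-v,\phi\cup\{i\}),\\
G(W,\phi)&=G(W-e,\phi)+\sum_{J\in\J(e,\phi)}(\tau^{a_J}-1)\,\tau^{b_J}\,G(W\setminus\bar e,\phi\cup J).
\end{align*}
Here $b_J$ is the sum of the linear coefficients of those labels in $J$ whose vertices lie in $W$. The second identity holds because a labeling selects at most one monomial on $e$. All exponents are bounded by $\|a\|_1$ in absolute value, and all coefficients of $G$ are at most $2^n$. The same recursion therefore computes $G(V\cup E,\varnothing)$ in the stated time. An optimal solution is found by fixing labels one vertex at a time.
\end{proof}

A clause is violated exactly when one monomial is selected. So part (b) also solves \#SAT and Max-SAT in time $\sigma^{O(r)}$.

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c=1/(2C_0^2)$. If $h=1$, a single vertex is a light clique of order $h$. If $h\geq2$, then $\fd(H)>1$ and
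\[
C_0\sqrt{\log N\log h}\leq\frac{\log\fd(H)}{\sqrt2}<\log\fd(H).
\]
By Theorem~\ref{thm:structure}, $H$ has a light clique or a switchboard of order $h$.

Take $\J$, $a$ and $\pi$ from Proposition~\ref{prop:encode}. Since $a$ is positive on all nonlinear monomials, its maximizers form the same face of $\MC(\J)$ and of $\MC^\downarrow(\J)$. The map $\pi$ sends this face onto $\mathrm{QP}_h$. Extension complexity does not increase when passing to a face or to a linear image, and $\xc(\mathrm{QP}_h)\geq(3/2)^h$ by Kaibel and Weltge \cite{KW}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Part (i) follows from Theorem~\ref{thm:upper} and $N\leq\sigma$.

In case (ii), there are $\varepsilon>0$ and members of unbounded size with $\fd(H)\geq N^\varepsilon$. Theorem~\ref{thm:lower} gives $h\geq\lfloor N^{c\varepsilon^2}\rfloor$ and $\sigma\leq N^C$. This proves the polyhedral bound for any $\delta<c\varepsilon^2/C$.

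For the last assertion, fix one of these hypergraphs with its data $\J,a,\pi$. Given a graph $K$ on $[h]$, put
\[
g_K(w)=\sum_{ij\in E(K),\ i<j}\big(\pi_{ii}(w)+\pi_{jj}(w)-2\pi_{ij}(w)\big).
\]
By Proposition~\ref{prop:encode}(b), each $\pi_{ij}$ takes values in $\{0,1\}$ on feasible $0$-$1$ points. Both the values of $g_K$ on these points and its coefficients are therefore at most $h^2$ in absolute value. It follows that $3h^2\,a\cdot w+g_K(w)$ is a nonnegative instance with polynomially bounded integer coefficients. Its optimum is $3h^2\max_w a\cdot w$ plus the size of a maximum cut of $K$.

The data $H,\J,a,\pi$ and the number $\max_w a\cdot w$ do not depend on $K$, and they have size $h^{O(1)}$. An algorithm running in time $2^{\sigma^{o(1)}}$ would thus give MAX-CUT circuits of size $2^{h^{o(1)}}$ for infinitely many $h$, contradicting (H).
\end{proof}

\section{Conclusion and discussion}
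\label{sec:con}

The fixing depth determines on which hypergraph classes nonnegative sparse MCPP has extended formulations of size $2^{\sigma^{o(1)}}$. Under (H), it also determines where the problem can be solved in that time. The following questions are not settled here.
\begin{itemize}
\item Can $h$ in Theorem~\ref{thm:lower} be raised to $\fd(H)^{\Omega(1)}/\log^{O(1)}N$? This would characterize the classes with quasi-polynomial formulations.
\item Does subpolynomial fixing depth give formulations of size $2^{\sigma^{o(1)}}$ for $\MC(\J)$ itself? Our treatment of negative coefficients uses subtraction, and its running time depends polynomially on their magnitude.
\item Can hypergraphs of bounded $\beta$-hypertree width \cite{GP} contain switchboards of order $N^{\Omega(1)}$? If so, they fall under case (ii) of Corollary~\ref{cor:dichotomy}.
\item Where does the boundary lie when all blocks have two labels? Theorem~\ref{thm:upper} still applies, but both encodings in Proposition~\ref{prop:encode} use large blocks.
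\end{itemize}

\end{document}
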